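# Sequential Diversification in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential sum diversification (MaxSSD), a user scans a ranking of $n$ items and continues past each item with an item-specific probability. The goal is to maximize the expected sum of pairwise distances among the accepted items. The algorithms of Wang, Tu and Gionis take at least quadratic time. Their ratio is $1/2$ for equal probabilities, and for unequal probabilities it can be arbitrarily close to $0$.

We give a randomized $(1/2-\varepsilon)$-approximation for all metrics and all probabilities that runs in $O_\varepsilon(n\log n)$ time. It reads a vanishing fraction of the distances, and we prove that no such algorithm achieves a constant ratio above $1/2$. For deterministic algorithms with $o(n^2)$ distance queries, the threshold is exactly $1/4$. On negative-type metrics that admit long sessions, the near-linear-time algorithm has ratio $1-\varepsilon$.

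## 1 Introduction

A system that wants to show varied content must choose an order, because a user who loses interest never sees the rest of the list. Wang, Tu and Gionis [19], building on Coppolillo, Manco and Gionis [11], formalize this task as MaxSSD and prove it NP-hard. For equal continuation probabilities they obtain a greedy $1/2$-approximation. For probabilities in $[a,b]\subset(0,1)$, they enumerate all prefixes of length $\tau\ge2$ and obtain the ratio

$$\frac{a^\tau(1-b)(1-b^{\tau-1})}{a^\tau(1-b)+b^{\tau+1}} .$$

A second algorithm, based on Hamiltonian paths, has a guarantee of at most $a(1-b)^2/(2b(1-a))$.

These results have two limitations. First, the guarantees for unequal probabilities vanish as $a\to0$ or $b\to1$. On the range $[0.1,0.9]$, which appears in the experiments of [19], both are below $10^{-3}$. Second, the algorithms inspect every pair of items, although a new ranking is needed for each user. The first open problem in [19] asks for faster algorithms that keep their guarantees.

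**Our contributions.** We determine the best ratio achievable with $o(n^2)$ distance queries, and we attain it in near-linear time. The probabilities may be arbitrary numbers in $[0,1]$.

- Our main result (Theorem 2) is a $(1/2-\varepsilon)$-approximation, in expectation, in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,n\log n$.
- The same algorithm has ratio $1-\varepsilon$ on negative-type metrics, provided some ranking has $\Omega(\varepsilon^{-2})$ accepted items in expectation. This class contains the Jaccard distance used in [19].
- A much simpler algorithm, which sorts twice, has ratio $(1-\varepsilon)/(2e)$ in time $O(\varepsilon^{-2}n\log n)$ (Theorem 1).
- Ratio $1/2+\varepsilon$ requires $\Omega(n^2)$ queries. For deterministic algorithms, ratio $1/4+\varepsilon$ requires $\Omega(n^2)$ queries, while $O_\varepsilon(n^{1.9}\log n)$ queries suffice for $1/4-\varepsilon$ (Theorems 3 and 4).

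The displayed ratio of [19] is at most $1-b$, so it can exceed $1/2$ only when $b<1/2$. Theorem 3 shows that quadratic time is unavoidable in those cases.

## 2 Related Work

Max-sum dispersion asks for $k$ points with the largest sum of pairwise distances. Ravi et al. [18] analyzed the greedy algorithm, and Hassin et al. [15] and Birnbaum and Goldman [4] obtained ratio $1/2$. Abbassi et al. [1] and Borodin et al. [5] extended this ratio to matroids by local search. Cevallos et al. [6, 7] gave approximation schemes for negative-type distances, and Abboud et al. [2] gave a quasi-polynomial scheme for all metrics. Zadicario and Milo [22] recently obtained ratio $1/2-\varepsilon$ with $O(n\log k\log(1/\varepsilon))$ set-function evaluations, each of which may need $k$ distances. These works select sets. In MaxSSD, the weight of a pair depends on all the items ranked before it.

Sublinear metric algorithms were studied by Indyk [16] and by Esfandiari and Mitzenmacher [13]. Our estimator for sums of distances is a version of results of Indyk and of Chechik et al. [10]. Our randomized lower bound adapts the standard hidden-pair argument for the diameter. Chang [8, 9] found a deterministic threshold of $4$ for the metric $1$-median, and our deterministic bounds are analogous to his.

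We also use color coding [3], averaging of linear maximizers in the style of Frank and Wolfe [14], and Young's packing and covering solver [20, 21].

## 3 Preliminaries

### 3.1 Problem Definition

Let $U=\{1,\dots,n\}$, and let $d$ be a metric on $U$, with zero distances allowed. A distance query, an operation on real numbers and a random draw each take unit time. Items of probability $0$ can be placed last and ignored, so we assume $1\ge p_1\ge\dots\ge p_n>0$.

The *cost* of item $i$ is $\ell_i=\ln(1/p_i)$. For a set or sequence $X$, put
$$p(X)=\prod_{i\in X}p_i,\qquad \ell(X)=\sum_{i\in X}\ell_i,\qquad D(X)=\sum_{\{i,j\}\subseteq X}d(i,j).$$

**Definition 1 (Sequential sum diversity [19]).** Let $O=(o_1,\dots,o_m)$ be a sequence of distinct items, and let $O_k$ be its $k$-prefix. Put $P_k=p(O_k)$ and $P_{m+1}=0$. Then
$$S(O)=\sum_{i<j}P_j\,d(o_i,o_j)=\sum_{k=1}^m(P_k-P_{k+1})\,D(O_k).$$

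Here $P_j$ is the probability that $o_j$ is accepted. Each pair is thus weighted by the probability that both of its items are accepted.

**Problem 1 (MaxSSD).** Find a ranking of $U$ that maximizes $S$.

We write $\mathrm{OPT}$ for the maximum and assume it is positive. Appending items never decreases $S$, so it suffices to construct a sequence on a subset of $U$. Concatenation is denoted by $\|$. The largest expected number of accepted items is
$$\bar N=\sum_{k=1}^n p_1\cdots p_k .$$

For nonnegative vectors $\mu,\nu$ on $U$, let $|\mu|=\sum_i\mu_i$ and $d(\mu,\nu)=\sum_{i,j}\mu_i\nu_jd(i,j)$. Items and sets are identified with their indicator vectors. The metric has *negative type* if $\sum_{i,j}\xi_i\xi_jd(i,j)\le0$ whenever $\sum_i\xi_i=0$. Taking $\xi=\mu/|\mu|-\nu/|\nu|$ gives, as in [7],
$$2d(\mu,\nu)\ge\frac{|\nu|}{|\mu|}d(\mu,\mu)+\frac{|\mu|}{|\nu|}d(\nu,\nu).\tag{1}$$

### 3.2 Tools

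The first lemma is the inequality behind local search for dispersion [1, 5].

**Lemma 1.** Let $o_1,\dots,o_k$ and $c_1,\dots,c_k$ be items, with repetitions allowed. If $k\ge3$, or if $k=2$ and $c_1=c_2$, then
$$\sum_{i<j}d(o_i,o_j)\le\sum_{j\ne l}d(o_j,c_l).$$

*Proof.* For $k=2$ this is the triangle inequality. For $k\ge3$, sum $d(o_i,o_j)\le d(o_i,c_l)+d(o_j,c_l)$ over all $i<j$ and $l\notin\{i,j\}$. Each term on either side occurs $k-2$ times. ∎

**Lemma 2 (cf. [10, 16]).** Given $\mu\ge0$ and $\eta,\delta\in(0,1/2)$, one can compute numbers $\hat a_i\ge0$ in time $O(\eta^{-2}n\log(n/\delta))$ such that, with probability at least $1-\delta$,
$$(1-\eta)d(i,\mu)\le\hat a_i\le d(i,\mu)\quad\text{for all }i\in U.$$

A proof is in Appendix A.

**Lemma 3 (Young [20], [21, Theorem 1]).** Consider a system $Ay\le r$, $A'y\ge r'$, $y\ge0$ with nonnegative data and $M$ nonzero entries. In time $O(\eta^{-2}M\log M)$, a deterministic algorithm either finds $y\ge0$ with $Ay\le(1+\eta)r$ and $A'y\ge r'$, or correctly reports that the system is infeasible.

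## 4 The Anchor Algorithm

We begin with a simple algorithm, which will also give us an estimate of $\mathrm{OPT}$. It opens with the most engaging items and uses them as a reference for ranking the rest.

> **Algorithm 1 (Anchor).**
> 1. Choose $\kappa$ maximizing $\kappa\,p_1\cdots p_\kappa$, and let $R=\{1,\dots,\kappa\}$.
> 2. Compute $w_i=d(i,R)/\kappa$ for every item $i$.
> 3. Output $R$, followed by the other items in non-increasing order of $p_iw_i/(1-p_i)$. This index is $0$ if $w_i=0$, and otherwise it is infinite if $p_i=1$.

**Theorem 1.** Algorithm 1 is a $1/(2e)$-approximation for MaxSSD. If Step 2 uses Lemma 2, it runs in time $O(\varepsilon^{-2}n\log(n/\delta))$. With probability at least $1-\delta$, it then returns a ranking $O$ and a number $\hat S$ such that $\frac{1-\varepsilon}{2e}\mathrm{OPT}\le\hat S\le S(O)$.

*Proof.* Let $w'$ equal $w$ outside $R$ and $0$ on $R$. Let $V$ be the maximum of $\sum_jP_jw'_{o_j}$ over all sequences. Items of weight zero can be deleted from a maximizer. For adjacent items, placing $i$ before $j$ is at least as good as the reverse exactly when $p_iw'_i(1-p_j)\ge p_jw'_j(1-p_i)$. So the order that Step 3 gives to $U\setminus R$ attains $V$; this is the index rule of the cascade model [17].

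Write $w(R)=\sum_{i\in R}w_i=2D(R)/\kappa$. Counting only pairs that meet $R$, the output satisfies
$$S(O)\ge\kappa\,p(R)\,\bigl(w(R)/2+V\bigr).\tag{2}$$

Now consider an optimal ranking, and use $d(i,j)\le w_i+w_j$. The pairs containing a fixed item have total weight at most $\bar N$, so the terms $w_i$ with $i\in R$ contribute at most $\bar Nw(R)$. The other terms contribute
$$\sum_iP_i\Bigl(w'_{o_i}\sum_{j>i}\frac{P_j}{P_i}+\sum_{j>i}\frac{P_j}{P_i}w'_{o_j}\Bigr)\le\sum_iP_i\bigl(w'_{o_i}\bar N+V\bigr)\le2\bar NV .$$
Hence $\mathrm{OPT}\le2\bar N(w(R)/2+V)$.

It remains to prove $\bar N\le e\kappa\,p(R)$, a discrete form of a known monotone-hazard-rate inequality [12]. Put $r=\min\{p_\kappa,\kappa/(\kappa+1)\}$. The choice of $\kappa$ gives $r\ge(\kappa-1)/\kappa$, and $p_{\kappa+1}\le r$ if $\kappa<n$. Therefore $p_1\cdots p_k\le p(R)r^{k-\kappa}$ for all $k$, and
$$\bar N\le\frac{p(R)}{r^{\kappa-1}(1-r)} .$$
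The denominator decreases in $r$ on $[(\kappa-1)/\kappa,1]$. It is thus at least $\frac1\kappa(\frac{\kappa}{\kappa+1})^\kappa\ge\frac1{e\kappa}$.

With estimated weights, let $\hat S$ be the right side of (2) computed from the estimates. It is still a lower bound on $S(O)$, and it is at least $1-\varepsilon$ times the exact right side. ∎

## 5 Reduction to Few Guesses

Our main result is the following.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there is a randomized algorithm that runs in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,n\log n$ and returns a ranking $O$ with the following guarantees.

1. For every metric and all probabilities, $\mathbb E[S(O)]\ge(1/2-\varepsilon)\mathrm{OPT}$.
2. If the metric has negative type and $\bar N\ge4800/\varepsilon^2$, then $\mathbb E[S(O)]\ge(1-\varepsilon)\mathrm{OPT}$.

The proof occupies Sections 5–7. Fix
$$\eta=\varepsilon/40,\qquad\Lambda=\ln(1/\eta),\qquad G=\lceil4\Lambda/\eta\rceil+5 .$$

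Call item $v$ *rare* if $p_v<\eta p_1$. Rare items cannot simply be discarded, because they may be very far from the others. However, it is enough to keep one.

**Lemma 4.** Let $v^*$ maximize $p_vd(1,v)$ over the rare items. Deleting all other rare items leaves an instance with optimum at least $(1-5\eta)\mathrm{OPT}$.

The proof is in Appendix B. We perform this deletion, and until the end of Section 7.2 we let $\mathrm{OPT}$ denote the new optimum.

All costs but one now lie in $[\ell_1,\ell_1+\Lambda]$. Let $\mathcal L$ be the set of costs rounded up to multiples of $\eta/G$. Then $|\mathcal L|\le G\Lambda/\eta+3$.

**Lemma 5.** There is a sequence $O^\circ$ with $S(O^\circ)\ge(1-2\eta)\mathrm{OPT}$ whose items, with at most two exceptions, have total cost at most $2\Lambda$.

*Proof.* Write an optimal ranking as $X\|Y\|W$. Here $X$ is the shortest prefix with $p(X)\le\eta$, and $Y$ is the shortest following segment with $p(Y)\le\eta$. A segment that never reaches this threshold extends to the end of the ranking. Put $O^\circ=X\|Y$. Without its last item, each of $X$ and $Y$ costs less than $\Lambda$.

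If $W$ is empty, nothing is lost. Otherwise, the pairs between $X$ and $W$ contribute $p(Y)$ times their contribution to $X\|W$. The other pairs meeting $W$ contribute $p(X)$ times their contribution to $Y\|W$. Each group contributes at most $\eta\,\mathrm{OPT}$. ∎

To prevent two positions from choosing the same item, we draw $\lceil G^G\Lambda\rceil$ independent uniform colorings $U\to\{1,\dots,G\}$. Any fixed assignment of colors to at most $G$ items agrees with one of these colorings with probability at least $1-\eta$.

Call item $i$ *light* if $\ell_i\le\eta$, and *heavy* otherwise. We distinguish two regimes, according to whether a light item exists.

## 6 Small Continuation Probabilities

Suppose all items are heavy. Then $O^\circ=(o_1,\dots,o_m)$ has $2\le m\le G$ items, and we can guess their rounded costs.

The difficulty is the prefix of length two, for which Lemma 1 requires $c_1=c_2$. Starting local search from the best pair would take quadratic time. We instead run local search on a fictitious sequence whose first item appears twice, and choose the second item afterwards.

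Given $L_3,\dots,L_m\in\mathcal L$, put $\omega_2=1$ and $\omega_j=e^{-(L_3+\dots+L_j)}$ for $3\le j\le m$. For any list of $m$ items, define
$$F(s_1,\dots,s_m)=\sum_{i<j}\omega_j\,d(s_i,s_j).$$

> **Algorithm 2 (Local search with a doubled first item).** For every coloring, every $m\in\{2,\dots,G\}$ and all $L_3,\dots,L_m\in\mathcal L$:
> 1. Let $C_2$ be the items of color $2$. For $j\ge3$, let $C_j$ be the items of color $j$ and cost at most $L_j$. Skip this guess if $|C_2|<2$ or some $C_j$ is empty.
> 2. Let $z$ have the largest probability in $C_2$. Pick any $s=(s_3,\dots,s_m)$ with $s_j\in C_j$.
> 3. Repeat $\lceil G/\eta\rceil$ times. First evaluate $S(z,v,s)$ for all $v\in C_2\setminus\{z\}$. Then make the replacement of one $s_j$ by an item of $C_j$ that most increases $F(z,z,s)$, if any does.
>
> Return the best sequence evaluated.

The running time is $2^{O(G\log G)}n$.

**Lemma 6.** With probability at least $1-\eta$, Algorithm 2 returns a sequence of value at least $(1-5\eta)\mathrm{OPT}/2$.

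*Proof.* Consider a coloring that gives color $2$ to $o_1$ and $o_2$, and color $j$ to $o_j$ for $j\ge3$. Let $L_j$ be the rounded cost of $o_j$, and put $\rho=p_{o_1}p_{o_2}$. The rounding errors sum to at most $\eta$, so
$$\rho F(O^\circ)\ge e^{-\eta}S(O^\circ)\ge(1-3\eta)\mathrm{OPT}.$$
For $v\in\{o_1,o_2\}\setminus\{z\}$ we have $p_zp_v\ge\rho$, and hence $S(z,v,s)\ge\rho F(z,v,s)$.

It follows that $0\le F(z,z,s)\le2F(z,v,s)\le2\mathrm{OPT}/\rho$ throughout the search. So in some round, no replacement gains more than $2\eta\mathrm{OPT}/(G\rho)$. Fix the list $s$ at the start of that round. Write $(c_1,\dots,c_m)=(z,z,s)$ and
$$\beta(v)=d(v,z)+\sum_{l\ge3}\omega_ld(v,s_l).$$
Let $v$ maximize $\beta$ over $\{o_1,o_2\}\setminus\{z\}$. We have
$$2F(z,v,s)=2\beta(v)+\sum_{j\ge3}\sum_{l\ne j}\omega_{\max(j,l)}d(s_j,c_l).$$
Comparing each $s_j$ with its possible replacement $o_j$ gives $2F(z,v,s)\ge\Gamma-2\eta\mathrm{OPT}/\rho$, where
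$$\Gamma=2\beta(v)+\sum_{j\ge3}\sum_{l\ne j}\omega_{\max(j,l)}d(o_j,c_l).$$

We claim that $\Gamma\ge F(O^\circ)$. Put $\omega_{m+1}=0$ and expand $\omega_j=\sum_{k\ge j}(\omega_k-\omega_{k+1})$. This lets us compare sums one prefix length $k\ge2$ at a time.

*Case $z\notin\{o_1,o_2\}$.* Here $2\beta(v)\ge\beta(o_1)+\beta(o_2)$, so $\Gamma\ge\sum_{j\ne l}\omega_{\max(j,l)}d(o_j,c_l)$. Since $c_1=c_2$, Lemma 1 applies to every prefix and proves the claim.

*Case $z\in\{o_1,o_2\}$.* By symmetry, let $z=o_1$ and $v=o_2$. The coefficient of $\omega_k-\omega_{k+1}$ in $\Gamma$ is at least
$$\sum_{j=2}^kd(o_j,z)+\Bigl[d(o_2,z)+\sum_{\substack{2\le j,l\le k\\ j\ne l}}d(o_j,c_l)\Bigr].$$
The first sum accounts for the pairs containing $o_1$. The bracket is at least $D(\{o_2,\dots,o_k\})$. This is trivial for $k=2$. For $k=3$, the bracket contains $d(o_2,z)+d(o_3,z)$. For $k\ge4$, apply Lemma 1 to the indices $2,\dots,k$.

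The claim yields $S(z,v,s)\ge\rho F(O^\circ)/2-\eta\mathrm{OPT}\ge(1-5\eta)\mathrm{OPT}/2$. ∎

## 7 Large Continuation Probabilities

Let $Z=\{1,\dots,K\}$, where $K\ge0$ is the largest integer with $\ell(Z)\le\eta$. Costs are non-decreasing, so
$$\ell_i>\eta/(K+1)\qquad\text{for all }i\notin Z.\tag{3}$$
In this section a light item exists, so $K\ge1$.

We place $Z$ first, which loses at most a factor $e^{-\eta}$. By (3), $K$ also sets the scale for the number of later items that matter. This keeps the number of guesses independent of $n$.

### 7.1 Templates and a Quadratic Relaxation

**Definition 2 (Template).** Fix a coloring. A template is a list of *cells* $0,1,\dots,m$ with $m\le G$. Each cell $g$ has a set $C_g$ of eligible items, and $C_0=Z$. Every cell $g\ge1$ is of one of two kinds.

- A *slot* has a budget $L_g\in\mathcal L$. Its eligible items are the heavy items of color $g$ and cost at most $L_g$.
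- A *block* has a budget $L_g\in(0,2\eta]$ that is a multiple of $\eta/G$, and a size $N_g\in[0,4K]$ that is a multiple of $\eta K/G$. Its eligible items are the light items outside $Z$.

There are $2^{O(G\log G)}$ templates over all colorings. For a template and $\theta\le1$, let $\mathcal P_\theta$ be the polytope of tuples $x=(x_0,\dots,x_m)$, with $x_g=(x_{ig})_i$ nonnegative and supported on $C_g$, that satisfy
$$\begin{aligned}
&\textstyle\sum_gx_{ig}\le1&&\text{for every item }i,\\
&x_{i0}\ge\theta&&\text{for every }i\in Z,\\
&\theta\le|x_g|\le1&&\text{for every slot }g,\\
&\textstyle\theta N_g\le|x_g|\le N_g+\eta K/G,\quad\sum_i\ell_ix_{ig}\le L_g&&\text{for every block }g.
\end{aligned}$$

Put $\omega_g=e^{-(L_1+\dots+L_g)}$, so that $\omega_0=1$. Define
$$B(x,y)=\sum_{g,h}{}'\,\omega_{\max(g,h)}\,d(x_g,y_h),\qquad Q(x)=\tfrac12B(x,x).$$
The prime omits the terms in which $g=h$ is a slot. The form $B$ is symmetric and bilinear, so $Q(x+y)=Q(x)+Q(y)+B(x,y)$.

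**Lemma 7.** With probability at least $1-\eta$, some template has a $0/1$ point $y^*\in\mathcal P_1$ with $Q(y^*)\ge(1-6\eta)\mathrm{OPT}$.

*Proof.* Let $O'=Z\|(O^\circ\setminus Z)$. Every pair of $O^\circ$ keeps at least a fraction $p(Z)\ge e^{-\eta}$ of its weight.

Make each heavy item of $O'$ a slot. After $Z$, cut each maximal run of light items into blocks from left to right, closing a block as soon as its cost exceeds $\eta$. By Lemma 5, at most $2\Lambda/\eta+2$ cells cost more than $\eta$. Every other cell $g\ge1$ precedes a slot or ends the sequence. Thus $m\le G$.

A block costs at most $2\eta$, so by (3) it has at most $4K$ items. Round the cell costs up to obtain the $L_g$, and round the block sizes down to obtain the $N_g$. With probability at least $1-\eta$, some coloring gives each heavy item of $O'$ the index of its slot. The indicator $y^*$ of the cells then lies in $\mathcal P_1$.

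A pair whose later item is in cell $g$ has weight at most $e^{3\eta}\omega_g$ in $O'$. Here $\eta$ accounts for rounding, and $2\eta$ for the rest of a block. Hence $Q(y^*)\ge e^{-4\eta}S(O^\circ)\ge(1-6\eta)\mathrm{OPT}$. ∎

We call this template *good*. The next lemma holds for every template.

**Lemma 8.** Any $x\in\mathcal P_{1-\eta}$ can be rounded in time $O(Gn)$ to a random sequence $O$ with $\mathbb E[S(O)]\ge e^{-3\eta}Q(x)$. In particular, $Q(x)\le1.1\,\mathrm{OPT}$.

*Proof.* Each slot $g$ picks at most one item, choosing $i$ with probability $x_{ig}$. Each light item $i$ joins at most one cell, choosing $g$ with probability $x_{ig}$. All these choices are independent. We output the cells in order. No item is repeated, because different slots use different colors.

Take items $i\ne j$ and cells $g\le h$, other than a single slot $g=h$. With probability $x_{ig}x_{jh}$, item $i$ lands in $g$ and item $j$ lands in $h$. Conditioned on this event, the expected cost of cells $0,\dots,h$ is at most
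$$\eta+(L_1+\dots+L_h)+2\eta .$$
The last term covers $i$ and $j$ if they lie in blocks. By Jensen's inequality, the conditional expected weight of the pair is at least $e^{-3\eta}\omega_h$. Summing over pairs and cells proves the lemma. ∎

The function $Q$ need not be concave. What makes it tractable is that *every* feasible point is far from $y^*$, in the sense measured by $B$.

**Lemma 9.** In the good template, every $x\in\mathcal P_{1-\eta}$ satisfies
$$B(x,y^*)\ge(1-8\eta)\mathrm{OPT}.$$
If $d$ has negative type and $K\ge2/\eta$, then
$$B(x,y^*)\ge Q(x)+(1-13\eta)\mathrm{OPT}.$$

*Proof.* Let $B_k(x,y)=\sum'_{g,h\le k}d(x_g,y_h)$ and $Q_k(x)=B_k(x,x)/2$. With $\omega_{m+1}=0$ we have $B=\sum_k(\omega_k-\omega_{k+1})B_k$, and likewise for $Q$.

Fix $k$. Let $W$ be the set of items that $y^*$ places in cells $0,\dots,k$, so that $Q_k(y^*)=D(W)$. Let $f\ge K$ be the number of these items that are not in slots. Let $\mu$ be the sum of the $x_g$ over the cells $g\le k$ that are not slots. Then
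$$|\mu|\ge(1-\eta)(f-\eta K)\ge(1-\eta)^2f .$$

Assign a random center to each item of $W$. For the item in slot $g$, draw it from $x_g/|x_g|$. For each of the other $f$ items, draw it from $\mu/|\mu|$. For a fixed $o\in W$, the expected sum of distances from $o$ to the centers of the *other* items is at most
$$(1-\eta)^{-2}\sum_g d(o,x_g),$$
where $g$ ranges over $0,\dots,k$, omitting the slot of $o$ if it has one.

If $|W|\ge3$, Lemma 1 now gives $B_k(x,y^*)\ge(1-\eta)^2D(W)$. If $|W|\le2$, the same bound follows from $1\in W$ and $x_{10}\ge1-\eta$. Summing over $k$ and applying Lemma 7 proves the first claim.

For the second claim, let $\nu=\sum_{g\le k}x_g$. The constraints give $(1-\eta)^2|W|\le|\nu|\le(1+\eta)|W|$. By (1),
$$d(\nu,W)\ge(1-2\eta)\bigl(Q_k(x)+Q_k(y^*)\bigr).$$
To obtain $B_k(x,y^*)$ we subtract $d(x_g,y^*_g)$ for the slots $g\le k$. Averaging the triangle inequality over $Z$ bounds the total of these terms by
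$$\frac1K\sum_{\text{slots }g\le k}\bigl(d(x_g,Z)+d(y^*_g,Z)\bigr)\le\frac{Q_k(x)+Q_k(y^*)}{(1-\eta)K}\le\eta\bigl(Q_k(x)+Q_k(y^*)\bigr).$$
Hence $B(x,y^*)\ge(1-3\eta)(Q(x)+Q(y^*))$. Lemmas 7 and 8 complete the proof. ∎

### 7.2 The Averaged-Response Algorithm

We first use Theorem 1, with accuracy $1/20$, to compute $\hat S\in[\mathrm{OPT}/6,\mathrm{OPT}]$.

For fixed $x$, the map $y\mapsto B(x,y)$ is linear. The coefficient of $y_{ig}$ is $d(i,\mu_g)$, where $\mu_g=\sum'_h\omega_{\max(g,h)}x_h$. Applying Lemma 2 once per cell gives a linear function $\hat B_x$ with nonnegative coefficients such that
$$(1-\eta)B(x,y)\le\hat B_x(y)\le B(x,y)\qquad\text{for all }y\ge0 .$$

For each multiple $t$ of $\eta\hat S$ in $[0,18\hat S]$, apply Lemma 3 to the system $y\in\mathcal P_1$, $\hat B_x(y)\ge t$. Take the solution for the largest successful $t$ and divide it by $1+\eta$. We call the result the *response* to $x$. It lies in $\mathcal P_{1-\eta}$.

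**Lemma 10.** Suppose all estimates are correct. In the good template, if $B(x,y^*)\ge\lambda$ with $0\le\lambda\le3\mathrm{OPT}$, then the response $y$ satisfies $B(x,y)\ge\lambda-7\eta\mathrm{OPT}$.

*Proof.* The point $y^*$ is feasible for some tested $t\ge(1-\eta)\lambda-\eta\mathrm{OPT}$. Therefore $B(x,y)\ge t/(1+\eta)\ge\lambda-2\eta\lambda-\eta\mathrm{OPT}$. ∎

> **Algorithm 3 (Averaged responses).** Let $T=\lceil\eta^{-2}\rceil$. For every template:
> 1. Apply Lemma 3 to $\mathcal P_1$ and divide by $1+\eta$ to obtain $y^1\in\mathcal P_{1-\eta}$. Skip the template if the solver reports infeasibility.
> 2. For $t=1,\dots,T-1$, let $y^{t+1}$ be the response to $(y^1+\dots+y^t)/t$.
> 3. Put $\bar x=(y^1+\dots+y^T)/T$.
>
> Select the point $\bar x$ with the largest value of $\hat B_{\bar x}(\bar x)$, and round it by Lemma 8.

**Lemma 11.** Suppose all estimates are correct. In the good template, $Q(\bar x)\ge(1-16\eta)\mathrm{OPT}/2$. If $d$ has negative type and $K\ge2/\eta$, then $Q(\bar x)\ge(1-22\eta)\mathrm{OPT}$.

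*Proof.* Let $X_t=y^1+\dots+y^t$ and $q_t=Q(X_t)$. By convexity, $X_t/t\in\mathcal P_{1-\eta}$. Since $Q(y^{t+1})\ge0$,
$$q_{t+1}\ge q_t+t\,B(X_t/t,\,y^{t+1}).$$
Lemmas 9 and 10 give $q_{t+1}\ge q_t+t(1-15\eta)\mathrm{OPT}$. Therefore
$$Q(\bar x)=q_T/T^2\ge\tfrac12(1-1/T)(1-15\eta)\mathrm{OPT},$$
which proves the first claim.

In the negative-type case, put $\lambda_0=(1-20\eta)\mathrm{OPT}$. The same lemmas give $q_{t+1}\ge q_t+q_t/t+t\lambda_0$, that is,
$$\frac{q_{t+1}}{t+1}\ge\frac{q_t}t+\frac t{t+1}\lambda_0 .$$
Summing gives $Q(\bar x)\ge(1-H_T/T)\lambda_0$, where the harmonic number $H_T$ is at most $2\sqrt T$. Thus $Q(\bar x)\ge(1-2\eta)\lambda_0$. ∎

### 7.3 Proof of Theorem 2

Sort the items and apply Lemma 4. Run Algorithm 2 if $K=0$, and Algorithm 3 otherwise. Then append all unused items.

Algorithm 3 makes $2^{O(G\log G)}$ calls to Lemmas 2 and 3, and each linear system has $O(Gn)$ nonzero entries. Taking $\delta=2^{-\Theta(G\log G)}$ makes all estimates, including $\hat S$, correct with probability at least $1-\eta$. The total time is $2^{O(G\log G)}n\log n$, and $G\log G=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

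If $K=0$, Lemmas 4 and 6 give an expected ratio of at least $(1-11\eta)/2$.

If $K\ge1$, the bounds of Lemma 11 are multiplied by $1-\eta$ for the selection, $e^{-3\eta}$ for the rounding, $1-2\eta$ for the two failure events, and $1-5\eta$ for Lemma 4. The resulting ratios are at least $(1-27\eta)/2\ge1/2-\varepsilon$ and $1-33\eta\ge1-\varepsilon$.

Finally, we check the condition on $K$ in part 2. Lemma 4 does not change $Z$, and (3) also holds in the original instance. Hence
$$\bar N\le K+\sum_{r\ge1}e^{-r\eta/(K+1)}\le K+(K+1)/\eta .$$
So $\bar N\ge4800/\varepsilon^2=3/\eta^2$ implies $K\ge2/\eta$. ∎

## 8 Query Complexity

In this section we count only distance queries and allow unlimited computation.

### 8.1 Lower Bounds

**Theorem 3.** Fix $\varepsilon\in(0,1/2)$.

1. For every fixed $p\in(0,1)$, an algorithm with expected ratio $1/2+\varepsilon$ needs $\Omega(n^2)$ queries, even when all probabilities equal $p$. If $p\le\varepsilon/6$, this holds even for negative-type metrics.
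2. A deterministic algorithm with ratio $1/4+\varepsilon$ needs $\Omega(n^2)$ queries.

In particular, part 2 of Theorem 2 fails without an assumption on $\bar N$.

*Proof.* For a common probability $p$, the pairs of any ranking have total weight at most
$$\sigma=\sum_{j\ge2}(j-1)p^j=\frac{p^2}{(1-p)^2}.$$
The pairs not contained in the first $k$ positions have total weight at most
$$\sigma_k=\sum_{j>k}(j-1)p^j=\sigma p^{k-1}\bigl(1+(k-1)(1-p)\bigr).$$
Let the algorithm make at most $q$ queries, and put $\gamma=\varepsilon/3$.

*Part 1.* Choose a constant $k\ge2$ with $\sigma_k\le\gamma\sigma$. Pick a uniformly random $k$-set $H$. Distinct items are at distance $2$ if both lie in $H$, and at distance $1$ otherwise. Then $\mathrm{OPT}\ge2(1-\gamma)\sigma$.

Fix the random choices of the algorithm and run it with all distances equal to $1$. Mark the queried pairs and the pairs among its first $k$ output items. The set $H$ contains a marked pair with probability at most $(q+k^2)k^2/n^2$. If it contains none, the run on the true metric is identical and has value at most $(1+\gamma)\sigma$. The value never exceeds $2\sigma$. So if $(q+k^2)k^2\le\gamma n^2$, then for some $H$ the expected ratio is at most
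$$\frac{1+2\gamma}{2(1-\gamma)}<\frac12+\varepsilon .$$

For $p\le\varepsilon/6$ we may take $k=2$. Map the two items of $H$ to $\pm e_0/\sqrt2$ and every other item $i$ to $e_i/\sqrt2$, where the $e_i$ are orthonormal. Then $d$ is a squared Euclidean distance, so it has negative type.

*Part 2.* Let $k=\lfloor n/2\rfloor$ and $p=1-C/n$. For a large enough constant $C$ and all large $n$, we have $\sigma_k\le\gamma\sigma$ and $\sigma=\Theta(n^2)$.

Answer every query on distinct items with $1$. Let $X$ be the first $k$ output items. Give each unqueried pair distance $1/2$ if it lies inside $X$, distance $2$ if it lies inside $U\setminus X$, and distance $1$ otherwise. In every triangle the longest side is at most twice the shortest, so this is a metric.

The output has value at most $\sigma/2+q/2+2\sigma_k$. A ranking that starts with $U\setminus X$ has value at least $2(\sigma-\sigma_k)-q$. If $q\le\gamma\sigma$, the ratio is at most $(1+5\gamma)/(4-6\gamma)<1/4+\varepsilon$. ∎

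### 8.2 A Matching Deterministic Algorithm

**Theorem 4.** For every $\varepsilon\in(0,1/4)$, a deterministic algorithm achieves ratio $1/4-\varepsilon$ for all metrics and all probabilities with $O_\varepsilon(n^{1.9}\log n)$ queries.

*Proof.* We may assume that $n$ is large in terms of $\varepsilon$. Let $\eta$, $G$, $Z$ and $K$ be as before, and put $t=\lceil n^{0.9}\rceil$.

*Case $K<t$.* We derandomize Theorem 2. By a union bound, some family of $O_\varepsilon(\log n)$ colorings realizes every assignment of colors to at most $G$ items. Such a family can be found without queries, and it makes Algorithm 2 deterministic.

In Algorithm 3, let $y^1$ be any vertex of $\mathcal P_1$, and let each response be a vertex that maximizes $B(x,\cdot)$ exactly. A point of $\mathcal P_1$ has total mass $O(GK)$. So only $O(GK)$ constraints other than nonnegativity can be tight, and a vertex has $O(GK)$ nonzero entries.

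We query all distances from the items in the support of each $y^j$. This determines every required coefficient, as well as the value of every outcome of the rounding. We take the best outcome. The ratio is at least $1/2-\varepsilon$, with $O_\varepsilon(nt\log n)$ queries.

*Case $K\ge t$.* Put $s=\lceil\sqrt n\rceil$. We first find sets $\Gamma(c)\subseteq U$, for $c\in U$, of total size at most $2n^{1.9}$ with the following property:

> For every $C\subseteq U$ with $|C|\ge\eta t/2$ and every $s$ disjoint pairs of items, some $\Gamma(c)$ with $c\in C$ contains one of the pairs.

To see that such sets exist, put each item in each $\Gamma(c)$ independently with probability $n^{-0.1}$. A fixed choice of $C$ and pairs fails with probability at most $\exp(-\eta n^{1.2}/2)$, and there are at most $2^nn^{2s}$ choices. The size bound holds with probability at least $1/2$.

Query $d(c,i)$ for all $c$ and all $i\in\Gamma(c)$. Query all pairs in $Z_0=\{1,\dots,t\}$. Choose $z\in Z_0$ minimizing $d(z,Z_0)$, and query all distances from $z$. Let $d^+\ge d$ be the shortest-path metric of the queried pairs, and define $D^+$ from $d^+$. We claim that
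$$D^+(W)\le4(1+\eta)D(W)\qquad\text{for every }W\supseteq Z.\tag{4}$$

Let $c^*\in W$ minimize $d(c^*,W)$. Put $r_i=d(i,c^*)$ and $r=\sum_{i\in W}r_i$, so that $|W|r\le2D(W)$. By Markov's inequality, the set
$$C=\{c\in W:r_c\le(1+\eta)r/|W|\}$$
has at least $\eta t/2$ items. A pair of $W$ that lies in some $\Gamma(c)$ with $c\in C$ satisfies
$$d^+(i,j)\le r_i+r_j+2(1+\eta)r/|W| .$$

The other pairs of $W$ contain no matching of size $s$, so there are at most $2s|W|$ of them. They satisfy $d^+(i,j)\le r_i+r_j+2r_z$. Averaging over $Z_0$ gives $d(z,Z_0)\le2r$, and hence $r_z\le(d(z,Z_0)+r)/t\le3r/t$. Altogether,
$$D^+(W)\le|W|r\,(2+\eta+12s/t),$$
which implies (4) for large $n$.

For a ranking that starts with $Z$, put $S^+(O)=\sum_{k\ge K}(P_k-P_{k+1})D^+(O_k)$. We output a ranking that maximizes $S^+$. Moving $Z$ to the front of an optimal ranking shows that the maximum is at least $e^{-\eta}\mathrm{OPT}$. By (4),
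$$S(O)\ge\frac{e^{-\eta}}{4(1+\eta)}\mathrm{OPT}\ge(1/4-\varepsilon)\mathrm{OPT}.\qquad∎$$

## 9 Conclusion

With $o(n^2)$ distance queries, the approximation threshold of MaxSSD is $1/2$ for randomized algorithms and $1/4$ for deterministic ones. The randomized threshold can be approached in $O_\varepsilon(n\log n)$ time for arbitrary continuation probabilities.

Our results are theoretical, and the dependence on $\varepsilon$ in Theorem 2 makes Algorithm 1 the more practical choice. We leave open whether this dependence can be made polynomial. We also leave open whether the ratio of Theorem 4 can be reached deterministically in subquadratic time.

## A Omitted Proof from Section 3

*Proof of Lemma 2.* The case $\mu=0$ is trivial, so normalize $|\mu|=1$. Put $a_i=d(i,\mu)$ and $a_{\min}=\min_ia_i$. The triangle inequality gives $\mathbb E_{z\sim\mu}[a_z]\le2a_{\min}$.

Sample $\lceil\log_2(2/\delta)\rceil$ items from $\mu$, compute their values exactly, and keep the item $z$ with the smallest value. By Markov's inequality, $a_z\le4a_{\min}$ with probability at least $1-\delta/2$. In that event, $d(i,z)\le a_i+a_z\le5a_i$ for all $i$.

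For $c\sim\mu$, the variable $a_z+d(i,c)-d(z,c)$ has mean $a_i$ and lies in an interval of length $2d(i,z)\le10a_i$. Average it over $O(\eta^{-2}\log(n/\delta))$ fresh samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the average is within $\eta a_i/2$ of $a_i$ for every $i$. Divide the averages by $1+\eta/2$, and replace any negative value by $0$. ∎

## B Omitted Proof from Section 5

*Proof of Lemma 4.* Consider a sequence $X\|v\|Y$ with $v$ rare. Let $\alpha_j$ be the probability that $j$ is accepted in $X\|Y$, and put $\bar\alpha_j=\min\{p(X),\alpha_j\}$. Separating the pairs that contain $v$ gives
$$S(X\|v\|Y)=S(X)+p_v\bigl(S(X\|Y)-S(X)\bigr)+p_v\sum_j\bar\alpha_jd(v,j).$$
The middle term lies in $[0,\eta\mathrm{OPT}]$.

Moving or adding item $1$ to the front of $X\|Y$ shows that $p_1\sum_j\alpha_jd(1,j)\le\mathrm{OPT}$. Also, $|d(v,j)-d(1,v)|\le d(1,j)$ and $p_v<\eta p_1$. With $M(Y)=\sum_j\bar\alpha_j$, we obtain
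$$-\eta\mathrm{OPT}\le S(X\|v\|Y)-S(X)-p_vd(1,v)M(Y)\le2\eta\mathrm{OPT}.\tag{5}$$

Now let $X\|v\|Y$ be an optimal ranking in which $v$ is the first rare item. Let $Y'$ be $Y$ without its rare items. This deletion does not decrease the acceptance probability of any remaining item. The $r$-th rare item $j$ of $Y$ has $\alpha_j\le(\eta p_1)^r$. Therefore $M(Y)\le M(Y')+2\eta p_1$.

We apply (5) twice, using $p_1p_vd(1,v)\le\mathrm{OPT}$ and the choice of $v^*$:
$$\mathrm{OPT}\le S(X)+p_{v^*}d(1,v^*)M(Y')+4\eta\mathrm{OPT}\le S(X\|v^*\|Y')+5\eta\mathrm{OPT}.$$
The only rare item in the last sequence is $v^*$. ∎
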